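# A Short Proof That Continuity Suffices for Projective Splitting with Forward Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnstone and Eckstein proved that asynchronous, block-iterative projective splitting converges weakly when its forward steps, with backtracking, are applied to continuous monotone operators on finite-dimensional spaces. This note gives a short, self-contained proof. Forward and backward steps satisfy a common inequality, and evaluating the separator at the projection of the current iterate then shows that all primal and dual residuals vanish at once. The argument does not need the original assumption that the proximal errors are bounded. It also applies in infinite dimension to operators that are uniformly continuous on bounded sets.

## 1 Introduction

Let $\mathcal H_0,\dots,\mathcal H_n$ be real Hilbert spaces with $\mathcal H_n=\mathcal H_0$. We seek $z\in\mathcal H_0$ satisfying

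$$0\in\sum_{i=1}^{n}G_i^*T_i(G_iz),\tag{1}$$

where $T_i$ is maximal monotone on $\mathcal H_i$, the map $G_i:\mathcal H_0\to\mathcal H_i$ is bounded and linear, and $G_n=I$. The model case is the optimality condition for minimizing a sum $\sum_i f_i(G_iz)$ of convex functions.

Projective splitting solves (1) by picking a point in the graph of each $T_i$, forming from these points a halfspace that contains the primal-dual solutions, and projecting onto it. The method is due to Eckstein and Svaiter [7, 8]. Linear compositions were added in [1], and block-iterative and asynchronous operation in [5, 6]. Johnstone and Eckstein [11] showed that two forward steps can supply the graph point of a Lipschitz operator. In [10, Theorem 1] they proved that, with a linesearch, continuity is enough in finite dimension. The aim here is to prove that theorem more simply.

The proof in [10], which imports several results from [6, 11], first bounds the graph points and hence the gradients of the separators. It uses these bounds to control the separator at the current iterate and to compare that value with a delayed version. Three separate limit arguments follow: for the primal residuals, for the dual residuals of backward steps, and for the dual residuals of forward steps. The last requires a tolerance-dependent lower bound on the accepted stepsize. The later analyses of Bùi [4] and Madariaga [12] treat only backward steps, and they too pass through bounds on the graph points and gradients.

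The proof below evaluates the separator at the *projection* of the iterate, where it is nonpositive by construction. This turns the projection step and the delays into a single vanishing perturbation. One inequality, valid for both kinds of step (Lemma 3), absorbs that perturbation and replaces all three limit arguments. No preliminary bound on the proximal points, the errors or the separator gradients is needed, and no lower bound on backtracked stepsizes is derived.

Several ingredients are borrowed. The separator and the Fejér argument are those of [1, 7, 8], and the passage to weak limits is a form of the closedness principle in [1, 2]. Delays are treated as vanishing perturbations in [4, 5], and the two estimates for backward steps appear in [5, 6, 10]. In the synchronous proximal setting, [8] also avoids a preliminary gradient bound, by comparing the separator with its squared gradient norm. Examining the last rejected trial is the classical way to analyze Armijo-type searches, as in [9, 13]. Inequality (5) below is Vanderbei's observation [14].

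Section 2 fixes notation and lists the textbook facts used. Section 3 describes the algorithm and its projection properties, and Section 4 proves the theorem.

## 2 Notation and Background

We use three standard facts, valid in any real Hilbert space.

* **(F1)** A continuous monotone operator with full domain is maximal monotone [3, Corollary 20.28].
* **(F2)** A finite Cartesian product of maximal monotone operators is maximal monotone [3, Proposition 20.23].
* **(F3)** Let $\mathcal S$ be a nonempty set. If $\|p^k-p\|$ is nonincreasing in $k$ for each $p\in\mathcal S$, and all weak sequential cluster points of $\{p^k\}$ lie in $\mathcal S$, then $\{p^k\}$ converges weakly to a point of $\mathcal S$ [3, Theorem 5.5].

Fix $\gamma>0$. The iterates are points $p=(z,w_1,\dots,w_{n-1})$ of the Hilbert space $\boldsymbol{\mathcal H}=\mathcal H_0\times\dots\times\mathcal H_{n-1}$, with norm $\|p\|_\gamma^2=\gamma\|z\|^2+\sum_{i<n}\|w_i\|^2$. For every such point, put

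$$w_n=-\sum_{i<n}G_i^*w_i,\qquad Xp=(G_1z,\dots,G_nz),\qquad Yp=(w_1,\dots,w_n).$$

The maps $X$ and $Y$ are bounded and linear from $\boldsymbol{\mathcal H}$ to $\mathcal K=\mathcal H_1\times\dots\times\mathcal H_n$, which carries the usual inner product. They satisfy $\langle Xp,Yp\rangle=0$. Writing $T=T_1\times\dots\times T_n$, the *extended solution set* of (1) is

$$\mathcal S=\{p: w_i\in T_i(G_iz)\text{ for } i=1,\dots,n\}=\{p:Yp\in T(Xp)\}.$$

For $x,y\in\mathcal K$, define $\varphi_{x,y}(p)=\langle Xp-x,\,y-Yp\rangle$. Since $\langle Xp,Yp\rangle=0$,

$$\varphi_{x,y}(p)=\Big\langle z,\sum_{i=1}^nG_i^*y_i\Big\rangle+\sum_{i<n}\langle w_i,\,x_i-G_ix_n\rangle-\langle x,y\rangle.\tag{2}$$

Thus $\varphi_{x,y}$ is affine and weakly continuous. By (F2), $T$ is maximal monotone, so

$$p\in\mathcal S\iff\varphi_{x,y}(p)\le0\ \text{ for all }(x,y)\in\operatorname{gra}T.\tag{3}$$

Finally, let $F$ be uniformly continuous on a ball $B$, and let $\eta>0$. Choose $\tau>0$ such that, for $\xi,\xi'\in B$,

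$$\|\xi-\xi'\|\le\tau\implies\|F\xi-F\xi'\|\le\eta.\tag{4}$$

Cut an arbitrary segment $[\xi,\xi']\subseteq B$ into $\lfloor\|\xi-\xi'\|/\tau\rfloor+1$ equal pieces and apply (4) to each. With $L=\eta/\tau$, this gives

$$\|F\xi-F\xi'\|\le L\|\xi-\xi'\|+\eta\qquad(\xi,\xi'\in B).\tag{5}$$

In particular, $F$ is bounded on $B$.

## 3 Algorithm, Assumptions, and Preliminary Analysis

Partition $\{1,\dots,n\}$ into forward indices $\mathcal I_F$ and backward indices $\mathcal I_B$. At iteration $k$, the operators in a set $I_k\subseteq\{1,\dots,n\}$ are processed, operator $i$ using data from iteration $d(i,k)\in\{1,\dots,k\}$. The remaining parameters are stepsizes $\rho_i^k>0$, errors $e_i^k\in\mathcal H_i$, linesearch constants $\Delta>0$ and $\nu\in(0,1)$, and relaxation factors $\beta_k\in[\underline\beta,\overline\beta]\subset(0,2)$.

**Algorithm 1** (Johnstone and Eckstein [10]). Start from any $p^1\in\boldsymbol{\mathcal H}$ and $x^0,y^0\in\mathcal K$. For $k=1,2,\dots$, perform the following steps.

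1. For $i\notin I_k$, keep $(x_i^k,y_i^k)=(x_i^{k-1},y_i^{k-1})$. For $i\in I_k$, put $\theta=G_iz^{d(i,k)}$, $\omega=w_i^{d(i,k)}$ and $\rho=\rho_i^{d(i,k)}$, and take the appropriate step.

   *Backward step* ($i\in\mathcal I_B$). Let $(x_i^k,y_i^k)$ be the unique point of $\operatorname{gra}T_i$ with
   $$x_i^k+\rho y_i^k=\theta+\rho\omega+e_i^k.\tag{6}$$

   *Forward step* ($i\in\mathcal I_F$). Put $r=T_i\theta-\omega$. Try $\tilde x=\theta-tr$ for $t=\rho,\nu\rho,\nu^2\rho,\dots$ until
   $$\langle\theta-\tilde x,\,T_i\tilde x-\omega\rangle\ge\Delta\|\theta-\tilde x\|^2,\tag{7}$$
   and then set $(x_i^k,y_i^k)=(\tilde x,T_i\tilde x)$.

2. Compute
   $$u_i^k=x_i^k-G_ix_n^k\ \ (i<n),\qquad v^k=\sum_{i=1}^nG_i^*y_i^k,\qquad\pi_k=\gamma^{-1}\|v^k\|^2+\sum_{i<n}\|u_i^k\|^2.$$

3. If $\pi_k>0$, let $\varphi_k=\varphi_{x^k,y^k}$ and set
   $$p^{k+1}=p^k-\frac{\beta_k\max\{0,\varphi_k(p^k)\}}{\pi_k}\,\big(\gamma^{-1}v^k,u_1^k,\dots,u_{n-1}^k\big).\tag{8}$$
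   If $\pi_k=0$ and every index has been processed at least once, stop and return $p^{k+1}=(x_n^k,y_1^k,\dots,y_{n-1}^k)$. In the remaining case, set $p^{k+1}=p^k$.

The statement in [10] has a separate branch for $r=0$. It produces the same point as the forward step above, whose first trial is then accepted.

**Assumption 1.** The set $\mathcal S$ is nonempty. For $i\in\mathcal I_B$, $T_i$ is maximal monotone. For $i\in\mathcal I_F$, $T_i:\mathcal H_i\to\mathcal H_i$ is monotone and uniformly continuous on bounded sets, and hence maximal by (F1).

**Assumption 2.** There are integers $M\ge1$ and $D\ge0$ such that each index is processed in every run of $M$ consecutive iterations, and $k-d(i,k)\le D$ whenever $i\in I_k$.

**Assumption 3.** There is $\sigma\in[0,1)$ such that every backward step satisfies

$$\langle\theta-x_i^k,e_i^k\rangle\ge-\sigma\|\theta-x_i^k\|^2,\qquad\langle e_i^k,y_i^k-\omega\rangle\le\rho\sigma\|y_i^k-\omega\|^2.$$

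**Assumption 4.** There are constants with $0<\underline\rho\le\rho_i^k\le\overline\rho<\infty$ for all $i$ and $k$.

Assumptions 1–4 of [10] imply these. In that paper, for $i\in\mathcal I_F$, the space $\mathcal H_i$ is finite-dimensional and $T_i$ is continuous with full domain. Closed balls are then compact, so $T_i$ is uniformly continuous on them. The only other difference is that [10] also requires the errors to be bounded.

For $k\ge M$ every index has been processed, so $y^k\in Tx^k$. For such $k$, let $l(i,k)=d(i,s)$, where $s$ is the last iteration up to $k$ with $i\in I_s$. Then $(x_i^k,y_i^k)$ was computed from $p^{l(i,k)}$, and $0\le k-l(i,k)<M+D$.

**Lemma 1.** *Let Assumptions 1–4 hold, and suppose that Algorithm 1 generates an infinite sequence. For $k\ge M$, let $q^k$ be the projection of $p^k$ onto $\{p:\varphi_k(p)\le0\}$. Then $\{\|p^k-p\|_\gamma\}_{k\ge M}$ is nonincreasing for each $p\in\mathcal S$, so $\{p^k\}$ is bounded. Moreover,*

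$$q^k-p^k\to0\qquad\text{and}\qquad p^{l(i,k)}-p^k\to0\quad(i=1,\dots,n).$$

*Proof.* Let $k\ge M$. Since the algorithm does not stop, $\pi_k>0$. By (2), the vector $(\gamma^{-1}v^k,u_1^k,\dots,u_{n-1}^k)$ is the gradient of $\varphi_k$ in $\boldsymbol{\mathcal H}$, and its squared norm is $\pi_k$. Hence (8) reads $p^{k+1}=p^k+\beta_k(q^k-p^k)$.

By (3), every $p\in\mathcal S$ lies in the halfspace, so $\langle p^k-q^k,p-q^k\rangle_\gamma\le0$. Expanding the square gives

$$\|p^{k+1}-p\|_\gamma^2\le\|p^k-p\|_\gamma^2-\beta_k(2-\beta_k)\|q^k-p^k\|_\gamma^2.$$

As $\beta_k(2-\beta_k)\ge\underline\beta(2-\overline\beta)>0$, the distances are nonincreasing and $q^k-p^k\to0$. Thus $p^{k+1}-p^k\to0$. The last claim follows because $p^k-p^{l(i,k)}$ is a sum of fewer than $M+D$ of the most recent increments. ∎

## 4 Weak Convergence

**Lemma 2.** *Under Assumption 1, a trial point $\tilde x$ rejected in a forward step satisfies*

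$$0<\|r\|<\|T_i\theta-T_i\tilde x\|+\Delta\|\theta-\tilde x\|.\tag{9}$$

*Consequently, every linesearch is finite.*

*Proof.* Since $\theta-\tilde x=tr$, failure of (7) means that $\langle r,T_i\tilde x-\omega\rangle<\Delta t\|r\|^2$. Therefore $r\ne0$ and

$$\|r\|^2=\langle r,T_i\theta-T_i\tilde x\rangle+\langle r,T_i\tilde x-\omega\rangle<\|r\|\,\|T_i\theta-T_i\tilde x\|+\Delta t\|r\|^2.$$

Dividing by $\|r\|$ gives (9). Its right side tends to $0$ with $t$ while $r$ stays fixed, so only finitely many trials are rejected. ∎

For $k\ge M$, collect the delayed data and the residuals into vectors of $\mathcal K$:

$$\theta^k=\big(G_iz^{l(i,k)}\big)_{i=1}^n,\qquad\omega^k=\big(w_i^{l(i,k)}\big)_{i=1}^n,\qquad a^k=\theta^k-x^k,\qquad b^k=y^k-\omega^k.$$

Put $R_k=(\|a^k\|^2+\|b^k\|^2)^{1/2}$.

**Lemma 3.** *Under the hypotheses of Lemma 1, for every $\epsilon>0$ there is $C>0$ such that*

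$$R_k^2\le C\langle a^k,b^k\rangle+\epsilon\qquad\text{for all }k\ge M.\tag{10}$$

*Proof.* Fix $i$, and write $a,b,\theta,\omega$ for the $i$th components of $a^k,b^k,\theta^k,\omega^k$. We show that $\langle a,b\rangle\ge0$ and

$$\|a\|^2+\|b\|^2\le C_i\langle a,b\rangle+\epsilon/n,\tag{11}$$

with $C_i>0$ independent of $k$. Summing over $i$ then gives (10) with $C=\max_iC_i$.

Let $i\in\mathcal I_B$. Equation (6) says that $\rho b=a+e$, where $\rho$ and $e$ are the stepsize and error of the step that produced $(x_i^k,y_i^k)$. Take inner products with $a$ and with $b$, and use Assumptions 3 and 4, to obtain

$$\langle a,b\rangle\ge(1-\sigma)\,\overline\rho^{\,-1}\|a\|^2,\qquad\langle a,b\rangle\ge(1-\sigma)\,\underline\rho\,\|b\|^2.$$

These imply both claims.

Let $i\in\mathcal I_F$. The test (7) gives $\langle a,b\rangle\ge\Delta\|a\|^2\ge0$. By Lemma 1, $\theta$ and $\omega$ are bounded uniformly in $k$. So is $r=T_i\theta-\omega$, because $T_i$ is bounded on balls. Hence one ball, independent of $k$, contains all points $\theta-tr$ with $0\le t\le\overline\rho$. Choose $L$ so that $T_i$ satisfies (5) on this ball with $\eta=\sqrt{\epsilon/(8n)}$.

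If the first trial was accepted, then $\|r\|\le\|a\|/\underline\rho$. Otherwise the trial $\theta-a/\nu$ was rejected, and (9) and (5) give $\|r\|\le(L+\Delta)\|a\|/\nu+\eta$. In either case,

$$\|b\|\le\|r\|+\|T_i(\theta-a)-T_i\theta\|\le\Lambda\|a\|+2\eta,\qquad\text{where }\ \Lambda=L+\max\Big\{\frac1{\underline\rho},\frac{L+\Delta}{\nu}\Big\}.$$

Thus $\|a\|^2+\|b\|^2\le(1+2\Lambda^2)\|a\|^2+8\eta^2$, and (11) holds with $C_i=(1+2\Lambda^2)/\Delta$. ∎

**Theorem 1.** *Let Assumptions 1–4 hold. If Algorithm 1 stops, the point it returns belongs to $\mathcal S$. If it does not, then $\{p^k\}$ converges weakly to some $\bar p=(\bar z,\bar w_1,\dots,\bar w_{n-1})\in\mathcal S$, and*

$$x_i^k\rightharpoonup G_i\bar z,\quad y_i^k\rightharpoonup\bar w_i\quad(i<n),\qquad x_n^k\rightharpoonup\bar z,\quad y_n^k\rightharpoonup-\sum_{i<n}G_i^*\bar w_i.$$

*Proof.* Every iteration is well defined by Lemma 2. If the algorithm stops at iteration $k$, then $y^k\in Tx^k$, and $\pi_k=0$ says that $Xp^{k+1}=x^k$ and $Yp^{k+1}=y^k$. Hence $p^{k+1}\in\mathcal S$.

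Suppose now that it does not stop. Put

$$f^k=Xq^k-\theta^k,\qquad g^k=\omega^k-Yq^k,\qquad\delta_k=(\|f^k\|^2+\|g^k\|^2)^{1/2}.$$

Lemma 1 gives $q^k-p^{l(i,k)}\to0$ for each $i$, so $\delta_k\to0$. By the definition of $q^k$ and the Cauchy–Schwarz inequality,

$$0\ge\varphi_k(q^k)=\langle a^k+f^k,\,b^k+g^k\rangle\ge\langle a^k,b^k\rangle-\delta_kR_k-\delta_k^2.$$

Given $\epsilon>0$, insert this into (10):

$$R_k^2\le C\delta_kR_k+C\delta_k^2+\epsilon\le\tfrac12R_k^2+\big(\tfrac12C^2+C\big)\delta_k^2+\epsilon.$$

Therefore $\limsup_kR_k^2\le2\epsilon$. Since $\epsilon$ was arbitrary, $R_k\to0$. Lemma 1 also gives $\theta^k-Xp^k\to0$ and $\omega^k-Yp^k\to0$, so

$$x^k-Xp^k\to0,\qquad y^k-Yp^k\to0.\tag{12}$$

Fix $(x,y)\in\operatorname{gra}T$. By (12), the boundedness of $\{p^k\}$ and the monotonicity of $T$,

$$\limsup_k\varphi_{x,y}(p^k)=\limsup_k\,\langle x^k-x,\,y-y^k\rangle\le0.$$

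Being weakly continuous, $\varphi_{x,y}$ is nonpositive at every weak sequential cluster point of $\{p^k\}$. As $(x,y)$ was arbitrary, (3) places all these points in $\mathcal S$. Lemma 1 and (F3) now yield $p^k\rightharpoonup\bar p\in\mathcal S$. Finally, (12) gives $x^k\rightharpoonup X\bar p$ and $y^k\rightharpoonup Y\bar p$, which are the remaining assertions. ∎

Theorem 1 contains [10, Theorem 1]. It also proves the infinite-dimensional extension stated at the end of [10]. The condition proposed there is that $T_i\xi^k-T_i\zeta^k\to0$ whenever $\{\xi^k\}$ and $\{\zeta^k\}$ are bounded and $\xi^k-\zeta^k\to0$, which is the sequential form of uniform continuity on bounded sets.

## References

[1] Alotaibi, A., Combettes, P.L., Shahzad, N.: Solving coupled composite monotone inclusions by successive Fejér approximations of their Kuhn–Tucker set. SIAM J. Optim. 24, 2076–2095 (2014)

[2] Bauschke, H.H.: A note on the paper by Eckstein and Svaiter on "General projective splitting methods for sums of maximal monotone operators". SIAM J. Control Optim. 48, 2513–2515 (2009)

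[3] Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)

[4] Bùi, M.N.: Projective splitting as a warped proximal algorithm. arXiv:2106.02661 (2021)

[5] Combettes, P.L., Eckstein, J.: Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions. Math. Program. 168, 645–672 (2018)

[6] Eckstein, J.: A simplified form of block-iterative operator splitting and an asynchronous algorithm resembling the multi-block alternating direction method of multipliers. J. Optim. Theory Appl. 173, 155–182 (2017)

[7] Eckstein, J., Svaiter, B.F.: A family of projective splitting methods for the sum of two maximal monotone operators. Math. Program. 111, 173–199 (2008)

[8] Eckstein, J., Svaiter, B.F.: General projective splitting methods for sums of maximal monotone operators. SIAM J. Control Optim. 48, 787–811 (2009)

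[9] Iusem, A.N., Svaiter, B.F.: A variant of Korpelevich's method for variational inequalities with a new search strategy. Optimization 42, 309–321 (1997)

[10] Johnstone, P.R., Eckstein, J.: Projective splitting with forward steps only requires continuity. arXiv:1809.07180 (2018)

[11] Johnstone, P.R., Eckstein, J.: Projective splitting with forward steps: asynchronous and block-iterative operator splitting. arXiv:1803.07043 (2018)

[12] Madariaga, J.I.: Inexact asynchronous block-iterative primal-dual decomposition algorithm for monotone inclusions. arXiv:2612.12008 (2026)

[13] Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. 38, 431–446 (2000)

[14] Vanderbei, R.J.: Uniform continuity is almost Lipschitz continuity. Technical Report SOR-91-11, Princeton University (1991)
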